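# Federated Learning with One-Time Clients: The Exact Value of Foresight under Churn

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ribero, Vikalo and de Veciana showed that greedy selection of client groups asymptotically attains the sampling variance of a genie that knows all future availability. In their model, selection does not affect availability. We ask what happens when a client may stay for several rounds but can be used only once. If all groups churn at the same rate, greedy selection still matches the genie. If the probabilities of staying one more round range over $[\delta,\gamma]$, its worst-case variance ratio is exactly $\max_n(1+\gamma^n)/(1+\delta^n)$. When only the upper bound $\gamma$ is imposed, we determine the best ratio of any online policy and give a policy that attains it. This ratio equals $1+\gamma/(1+2\sqrt\gamma)$ for $\gamma\le0.569$ and tends to $e/(e-1)$ as $\gamma\to1$. Against a genie that also knows when each client leaves, the best ratio is $1/(1-\max_n n(1-\gamma)\gamma^n)$.**

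***Index Terms*—Federated learning, client churn, client selection, competitive analysis.**

## I. INTRODUCTION

Cross-device federated learning (FL) trains a model $\mathbf w$ on data held by clients that come and go. Following Ribero, Vikalo and de Veciana [1], we suppose that the clients form $M$ groups with losses $F_j$, and that the goal is to minimize

$$F(\mathbf w)=\sum_{j=1}^Mp_jF_j(\mathbf w),\qquad p_j>0,\quad\sum_jp_j=1.\tag{1}$$

In each round the server divides a communication budget among the available clients. The algorithm FLICS-OPT of [1] does so greedily, minimizing the variance criterion $\sum_jp_j^2/\hat s_j$, where $\hat s_j$ is the average participation of group $j$. Theorem 2 of [1] says that, under ergodic availability, knowing the future would not improve this criterion in the long run.

That work is motivated by systems in which a client trains at most once, yet its availability process does not react to selection. This is harmless if only a small share of each group is sampled. However, availability constraints bind precisely when the server takes every available client of a scarce group. If those clients would have stayed online, using them today removes them from tomorrow's pool.

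We therefore ask: *how much is foresight worth when selection depletes the pool, and how does its value depend on churn?*

### A. Contributions

We find the exact worst-case ratio between the variance of greedy selection and that of the genie, for every range of retention probabilities (Theorem 1). Depletion costs nothing when all groups churn alike. In contrast, two distinct churn rates can make every online policy fall short, even if both are constant and known (Proposition 1).

Our main result (Theorem 2) gives the optimal online ratio for every upper bound $\gamma\in(0,1)$ on retention. It covers the genie of [1] and a stronger genie that knows individual departure times. The optimal policies need neither the law of the environment nor the identities of clients. For every such $\gamma$, their ratios are strictly below that of greedy selection.

### B. Related Work

When selection does not affect the feasible sets, greedy rules are asymptotically optimal in stationary environments [1], [2], and water-filling is minimax optimal in adversarial ones [3], [4]. Recent FL analyses allow nonstationary availability [5] or a minimum delay between a client's participations [6]. These concern clients that return.

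With fixed values per client, our problem is a form of online vertex-weighted matching. There, greedy selection loses a factor of 2, and the optimal factor is $e/(e-1)$ [7], [8]. The closest result is due to Feng and Niazadeh [9], who obtain the optimal factor $1/(1-(1-1/K)^K)$ when the whole instance has $K$ stages. Our horizon is unbounded and sessions overlap, so the improvement over $e/(e-1)$ has to come from churn.

Cygan et al. [10] study a fixed set of customers with geometric patience, served one per round. Priority rules for queues with abandonment are analyzed in [11], [12]. The preprint [13] treats edge-weighted matching in which waiting demand decays on a public schedule. To our knowledge, the churn-dependent ratios below have not been determined before.

**Remark 1.** We borrow price-based accounting from primal–dual analysis [14], and the idea of spending just enough to preserve a guarantee from one-way trading [15]. Our lower bound with nested random sets adapts the constructions of [7], [9]. The group-normalized batches in Corollary 2.1 follow Malenia SGD [16].

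## II. PRELIMINARIES

**Notation.** We write $[T]=\{1,\dots,T\}$, $z^+=\max(z,0)$ and $|\mathbf x|=\sum_j|x_j|$. Constants in $O(\cdot)$ may depend on $\mathbf p$ and on the parameters $\beta,\gamma,\Lambda$ introduced below.

### A. Federated Learning

For $\mathbf x\ge0$, define the variance criterion and the precision by

$$V(\mathbf x)=\sum_j\frac{p_j^2}{x_j},\qquad I(\mathbf x)=\frac1{V(\mathbf x)},$$

with $I(\mathbf x)=0$ if a coordinate vanishes. Thus $V(\mathbf x)$ is the variance of a stratified mean based on $x_j$ independent unit-variance contributions from each group $j$.

For $\mathbf x>0$ we have $\partial_jI(\mathbf x)=(p_jI(\mathbf x)/x_j)^2$, so $\sum_jp_j\sqrt{\partial_jI(\mathbf x)}=1$. The Cauchy–Schwarz inequality gives

$$I(\mathbf y)\le\langle\nabla I(\mathbf x),\mathbf y\rangle\quad\text{for all }\mathbf y\ge0,\quad\text{with equality at }\mathbf y=\mathbf x.\tag{2}$$

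Hence $I$ is superadditive, and taking $\mathbf x=\mathbf p$ gives $I(\mathbf y)\le|\mathbf y|$. Since $0\le\partial_jI\le p_j^{-2}$, it is also monotone and Lipschitz.

### B. System model

In round $t$, $\lambda_j(t)$ new clients of group $j$ arrive and the budget is $k(t)$. Each client of that group present in round $t-1$ stays, independently, with *retention probability* $\rho_j(t)$. Clients that leave do not return. We call $(\boldsymbol\lambda(t),\boldsymbol\rho(t),k(t))_t$ the *environment*.

**Definition 1.** *A sequence $\mathbf r(t)$ is **feasible** if $0\le\mathbf r(t)\le\mathbf a(t)$ and $|\mathbf r(t)|\le k(t)$, where $\mathbf a(0)=\mathbf r(0)=0$ and*

$$a_j(t)=\lambda_j(t)+\rho_j(t)\big(a_j(t-1)-r_j(t-1)\big).\tag{3}$$

*An **online policy** chooses $\mathbf r(t)$, possibly at random, after seeing the environment up to round $t$.*

For a fixed $\beta>0$, set $\mathbf S(t)=\beta\mathbf 1+\sum_{i\le t}\mathbf r(i)$ and $\hat{\mathbf s}(t)=\mathbf S(t)/t$. Then $V(\hat{\mathbf s}(T))=T/I(\mathbf S(T))$.

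**Remark 2.** Each present, unused client of group $j$ responds with probability $\pi_j(t)=r_j(t)/a_j(t)$, where $0/0=0$. Given the environment and the server's choices, $\mathbf a(t)$ and $\mathbf r(t)$ are then exactly the expected pool sizes and numbers of responses. As in [1], the budget constrains an expectation, which here also averages over earlier responses and departures. The realized number of responses has standard deviation at most $\sqrt{k(t)}$. The model of [1] is the case $\boldsymbol\rho\equiv0$.

A *cohort* $c=(j,b)$ consists of the $\lambda_c=\lambda_j(b)$ clients of group $j$ that arrive in round $b$. Its survival probability at time $t\ge b$ is $u_c(t)=\prod_{i=b+1}^t\rho_j(i)$.

**Definition 2.** *A **schedule** on an interval of rounds $J$ uses only cohorts that arrive in $J$. It selects $x_c(t)$ clients of cohort $c=(j,b)$ in each round $t\in J$ with $t\ge b$, subject to $\sum_cx_c(t)\le k(t)$. For the two genies,*

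$$\begin{aligned}\text{genie 1:}\quad&x_c(t)=\lambda_cu_c(t)f_c(t),\\ \text{genie 2:}\quad&x_c(t)=\lambda_c\sum_{d\in J,\ d\ge t}\big(u_c(d)-u_c(d+1)\big)f_{c,d}(t).\end{aligned}\tag{4}$$

*Here $u_c$ is set to zero after $J$, and each $f_c$ or $f_{c,d}$ is nonnegative with sum over $t$ at most one. We write $I_g(J)$ for the largest precision of the group totals of a schedule of genie $g$.*

Genie 1 knows the environment and assigns each client a random round. Genie 2 also knows the client's last round $d$.

**Remark 3.** The schedules of genie 1 generate exactly the feasible sequences, so it is the counterpart of **OffVar** in [1]. Given a feasible sequence, take $f_c(t)=\pi_j(t)\prod_{b\le i<t}(1-\pi_j(i))$. Conversely, given a schedule, induction in (3) yields

$$a_j(t)-r_j(t)=\sum_{c=(j,b),\ b\le t}\lambda_cu_c(t)\Big(1-\sum_{i\le t}f_c(i)\Big)\ge0.$$

## III. THE SELECTION MODEL

### A. Algorithm description

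**Greedy selection.** The rule in Eqs. (5)–(6) of [1] chooses the feasible $\mathbf r(t)$ that minimizes $V(\mathbf S(t-1)+\mathbf r(t))$. We keep the initial count $\beta$ so that this objective is finite.

**Selection with reservations.** Fix $\gamma\in(0,1)$. For $\mathbf h\in[0,1)^n$, let $U_1=1$ and $U_{i+1}=\gamma(1-h_i)U_i$. Define

$$\ell_1(\gamma)=\sup_{n\ge1,\ \mathbf h}\frac{U_{n+1}\sum_{i\le n}h_i}{U_{n+1}+\sum_{i\le n}h_iU_i},\qquad\ell_2(\gamma)=\max_{n\ge1}n(1-\gamma)\gamma^n,\qquad R_g=\frac1{1-\ell_g}.\tag{5}$$

Both $\ell_g$ lie in $(0,1/e]$ by Lemma 3. Fix $g\in\{1,2\}$ and write $\ell=\ell_g(\gamma)$.

The server keeps a ledger of *lots*, each a cohort or a fraction of one. A lot has a fixed weight $\omega$, a reservation $v$, and a mass $m$. The mass is its initial size multiplied by its survival probability, and selection does not reduce it.

In each round the lot receives an offer $q\le1$. It declines if $q<v$, accepts if $q>v$, and may do either if $q=v$. Set

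$$\bar v=\begin{cases}v&\text{if it declines},\\ q&\text{if it accepts and }g=1,\\ \min\{1,\max\{q,v/\gamma\}\}&\text{if it accepts and }g=2.\end{cases}$$

Its response $h$ and its next reservation are

$$h=1-\frac v{\bar v},\qquad v_{\rm next}=\begin{cases}\ell+(\bar v-\ell)/\gamma,&g=1,\\ \bar v,&g=2.\end{cases}\tag{6}$$

> **Algorithm 1** Selection with reservations.
>
> **Input:** $\gamma$, $g$, $\mathbf p$, $\beta$. In each round $t$:
>
> 1. Multiply the mass of every lot of group $j$ by $\rho_j(t)$.
> 2. For each $j$, open a lot with $m=\lambda_j(t)$, $\omega=\partial_jI(\mathbf S(t-1))$ and $v=\ell$.
> 3. Find a price $\theta(t)\ge0$ such that the responses to the offers $q=1-\theta(t)/\omega$ satisfy $\sum_{\rm lots}mh\le k(t)$, with equality if $\theta(t)>0$.
> 4. Let $r_j(t)$ be the sum of $mh$ over the lots of group $j$, and broadcast $\pi_j(t)$.
> 5. Update the reservations by (6), and update $\mathbf S$.

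The price in line 3 exists. The total response is nonincreasing in $\theta$ and vanishes for large $\theta$. It can jump only where $q=v$ for some lot, and every value within a jump is obtained by splitting tied lots into an accepting and a declining part.

**Remark 4.** The ledger is only bookkeeping. As in FLICS-OPT, all unused clients of a group respond with the same probability.

**Remark 5.** Unused budget can be spent without harming the guarantees. Run Algorithm 1 in simulation, and let the actual server, with pool $\tilde{\mathbf a}$, take any feasible $\tilde{\mathbf r}\ge\min(\mathbf r,\tilde{\mathbf a})$. Selection, arrivals and departures all preserve $0\le\mathbf a-\tilde{\mathbf a}\le\tilde{\mathbf S}-\mathbf S$, where the pools and counts are the current ones. Hence $\tilde{\mathbf S}\ge\mathbf S$.

### B. Analysis of the algorithm

**Assumption 1.** *There are constants $\Lambda$ and $0\le\delta\le\gamma<1$ such that $\lambda_j(t),k(t)\le\Lambda$ and $\delta\le\rho_j(t)\le\gamma$.*

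**Assumption 2.** *The environment is stationary and ergodic, and $\mathbb E\,I_1([H])>0$ for some $H$.*

Schedules on adjacent intervals can be concatenated, so $I_g$ is superadditive over intervals. It is also at most $\Lambda$ per round. Kingman's ergodic theorem for stationary superadditive families [17] gives

$$\frac1{V_g}:=\lim_{T\to\infty}\frac{I_g([T])}T=\sup_H\frac{\mathbb E\,I_g([H])}H\quad\text{a.s.}\tag{7}$$

Thus $V_2\le V_1<\infty$ are the long-run variances of the two genies. All limits below hold almost surely. The bounds also pass to the time average of $V(\hat{\mathbf s}(t))$. The proofs are in Appendix A.

**Performance of greedy selection.**

**Theorem 1.** *Under Assumptions 1–2, let*

$$C(\delta,\gamma)=\max_{n\ge1}\frac{1+\gamma^n}{1+\delta^n}.$$

*Greedy selection has the following properties.*

*(a) $\limsup_TV(\hat{\mathbf s}(T))\le\min\{C(\delta,\gamma)V_1,\ (1+\gamma)V_2\}$.*

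*(b) If $\rho_1(t)=\dots=\rho_M(t)$ for every $t$, then $V(\hat{\mathbf s}(T))\to V_1$.*

*(c) For all $\delta\le\gamma$ and $\epsilon>0$, there are $M$ and a periodic environment such that, with uniform $\mathbf p$, $\lim_TV(\hat{\mathbf s}(T))\ge(C(\delta,\gamma)-\epsilon)V_1$.*

For $\delta=0$, the exact ratio is therefore $1+\gamma$ against either genie. The next result shows that part (b) cannot be extended to unequal churn by changing the policy.

**Proposition 1.** *Let $M=2$, $\rho_1\equiv\gamma$ and $\rho_2\equiv\delta<\gamma$. For every $\epsilon>0$ there are weights and an environment satisfying Assumptions 1–2 in which every online policy has*

$$\liminf_TV(\hat{\mathbf s}(T))\ge\Big(1+\frac{\gamma-\delta}{4-\gamma\delta}-\epsilon\Big)V_1.$$

**Optimality of the selection policy.**

**Theorem 2.** *Let $\gamma\in(0,1)$ and $g\in\{1,2\}$.*

*(a) Under Assumptions 1–2, Algorithm 1 is feasible and $\limsup_TV(\hat{\mathbf s}(T))\le R_gV_g$.*

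*(b) For every $\epsilon>0$ there are $M$, $\mathbf p$ and a finite-valued environment satisfying Assumptions 1–2 with $\delta=0$ in which every online policy has $\liminf_TV(\hat{\mathbf s}(T))\ge(R_g-\epsilon)V_g$. This includes policies that know the law of the environment.*

*(c) We have $R_1\le R_2<1+\gamma$, and both $R_g$ tend to $e/(e-1)$ as $\gamma\to1$. Moreover,*

$$R_1=1+\frac\gamma{1+2\sqrt\gamma}\quad\text{if }\gamma(1+\sqrt\gamma)\le1,$$

$$R_2=\frac1{1-(1-1/K)^K}\quad\text{if }\gamma=1-\frac1K,\ K=2,3,\dots$$

**Discussion of Theorem 2.** The last constant is the $K$-stage constant of [9]. Against genie 2, a departure probability of at least $1/K$ per round thus limits the value of foresight exactly as a horizon of $K$ stages does. The proof of (b) shows that this value is already reached with one group. Genie 1 gains only from differences in churn between groups, by Theorem 1(b).

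**Algorithm convergence.** Divide $T$ rounds into batches of $\lceil T^{1/4}\rceil$ rounds, discarding any remainder. During batch $i=0,1,\dots$, hold the model at $\mathbf w^i$ and run Algorithm 1 afresh on the clients that arrive in that batch. Let $\mathbf N^i$ be the sum of its vectors $\mathbf r(t)$. Add the returned gradients, giving weight $p_j/N_j^i$ to each one from group $j$, and take a gradient step with step size $\eta I(\mathbf N^i)$. Skip the step if $I(\mathbf N^i)=0$.

**Corollary 2.1.** *Under Assumptions 1–2, let $F$ be $L$-smooth with $F(\mathbf w^0)-\inf F\le D$. Suppose clients return independent gradients that are unbiased for their group losses and have second moment at most $G^2$. With $\eta=\sqrt{2DR_gV_g/(LG^2T)}$, conditionally on almost every environment,*

$$\min_i\mathbb E\|\nabla F(\mathbf w^i)\|^2\le(1+o(1))\sqrt{\frac{2LDG^2R_gV_g}T}.$$

## IV. NUMERICAL RESULTS

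Table I evaluates the formulas above. It reports worst-case ratios, not training experiments.

TABLE I: Exact variance ratios for retention probabilities in $[0,\gamma]$.

| $\gamma$ | Greedy, either genie | Best online, genie 1 | Best online, genie 2 |
|---|---|---|---|
| 0 (the model of [1]) | 1 | 1 | 1 |
| 0.1 | 1.100 | 1.061 | 1.099 |
| 0.25 | 1.250 | 1.125 | 1.231 |
| 0.5 | 1.500 | 1.207 | 1.333 |
| $\to1$ | 2 | 1.582 | 1.582 |

Greedy selection does much better when churn rates are similar. For retention between $0.8$ and $0.9$, which corresponds to mean sessions of five to ten rounds, its exact ratio against genie 1 is about $1.225$.

## V. CONCLUSION

With one-time clients, the optimality of greedy selection survives under common churn and can fail under unequal churn. We determined its worst-case loss, and the smallest loss of any online policy given an upper bound on retention.

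Our lower bounds concern the variance criterion of [1], not the round complexity of arbitrary optimizers. The optimal online ratio against genie 1 remains open for $0<\delta<\gamma$, as does the convergence of $\hat{\mathbf s}(t)$ under unequal churn. None of our results assumes that convergence.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

Write $J_t=\{t+1,\dots,t+H\}$. Each lower-bound environment consists of independent, identically distributed pieces of fixed length. A uniformly random starting phase makes it stationary and ergodic, and the first incomplete piece contributes a bounded amount to the counts.

**Proof of Theorem 1.** (a) Define the level of group $j$ by $z_j(t)=S_j(t)/p_j$. Since $\partial_jV(\mathbf S(t))=-z_j(t)^{-2}$, greedy selection satisfies $|\mathbf r(t)|=\min\{k(t),|\mathbf a(t)|\}$ and

$$z_i(t)<z_j(t),\ r_j(t)>0\quad\Longrightarrow\quad r_i(t)=a_i(t).\tag{8}$$

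During $J_t$, each level rises by at most $\zeta=H\Lambda/p_{\min}$. Sort the levels at time $t+H$, and divide the groups into clusters by cutting at every gap larger than $\zeta$. Let $B_l$ be the union of the $l$ lowest clusters. Throughout $J_t$, the levels in $B_l$ are strictly below all others. By (8), each $B_l$ satisfies the hypothesis of Lemma 1. Let $C$ be the constant of that lemma for genie $g$.

Set $\boldsymbol\omega=\nabla I(\mathbf S(t+H))$, so that $\omega_j$ is proportional to $z_j(t+H)^{-2}$. Obtain $\tilde{\boldsymbol\omega}$ by replacing each entry with the minimum over its cluster. Then $\tilde{\boldsymbol\omega}$ is a nonnegative combination of the indicators of the sets $B_l$. Clusters have diameter at most $M\zeta$, and $z_j\ge p_{\min}I(\mathbf S)$. Therefore

$$\kappa_t\boldsymbol\omega\le\tilde{\boldsymbol\omega}\le\boldsymbol\omega,\qquad\kappa_t=\Big(1+\frac{M\zeta}{p_{\min}I(\mathbf S(t+H))}\Big)^{-2}.$$

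Let $\mathbf y$ be the totals of an optimal schedule on $J_t$. By (2) and Lemma 1,

$$I(\mathbf S(t+H))-I(\mathbf S(t))\ge\langle\tilde{\boldsymbol\omega},\mathbf S(t+H)-\mathbf S(t)\rangle\ge\frac{\langle\tilde{\boldsymbol\omega},\mathbf y\rangle}C\ge\frac{\kappa_tI_g(J_t)}C.$$

Summing gives $CH\,I(\mathbf S(T))\ge\sum_{t=0}^{T-H}\kappa_tI_g(J_t)$.

Take any $H$ with $\mathbb E\,I_g([H])>0$. Since $\kappa_t\ge\kappa_0>0$, Birkhoff's ergodic theorem shows that $I(\mathbf S(T))\to\infty$. Thus $\kappa_t\to1$, and the same theorem gives

$$\liminf_T\frac{I(\mathbf S(T))}T\ge\frac{\mathbb E\,I_g([H])}{CH}.$$

The supremum over $H$ and (7) give (a).

(b) The same argument applies with $C=1$. Conversely, Remark 3 and the Lipschitz property give $I(\mathbf S(T))\le I_1([T])+O(1)$.

(c) By (b), we may assume $\delta<\gamma$. Let $n$ attain $C(\delta,\gamma)$, and put $\alpha=\gamma^n>\mu=\delta^n$. A cycle consists of episodes $j=1,\dots,M-1$ and one closing round.

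- Episode $j$ has $n+1$ rounds, with budgets $1,0,\dots,0,2$. In its first round, one client arrives in each of groups $j$ and $j+1$. Group $j+1$ has retention $\delta$, and all other groups have retention $\gamma$.
- In the closing round, two clients of group $M$ arrive and the budget is 2.

Greedy selection empties the pool at the end of every episode. If it gives $y$ of the first budget to group $j+1$, then groups $j$ and $j+1$ receive $1-(1-\alpha)y$ and $\mu+(1-\mu)y$ over the episode. By (8), $y>0$ requires $S_{j+1}-S_j<1$ at the start of the episode.

Let $Y_j$ be the sum of these values of $y$ over $N$ complete cycles, with $Y_0=Y_M=0$. Then

$$S_j=N\nu_j-(1-\alpha)Y_j+(1-\mu)Y_{j-1}+O(1),\qquad\boldsymbol\nu=(1,1+\mu,\dots,1+\mu,2+\mu).$$

Since $\boldsymbol\nu$ is nondecreasing, $S_{j+1}-S_j\ge(\mathcal LY)_j-O(1)$, where

$$(\mathcal LY)_j=(1-\alpha)(Y_j-Y_{j+1})+(1-\mu)(Y_j-Y_{j-1}).$$

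After a cycle in which $Y_j$ increases, $S_{j+1}-S_j$ is bounded above by a constant. In any other cycle, $(\mathcal LY)_j$ cannot increase. Hence $(\mathcal LY)_j<A$ for some $A>0$ independent of $N$.

The sequence $Z_j=Y_j-Aj/(\alpha-\mu)$ has $(\mathcal LZ)_j<0$ for $0<j<M$, so it has no interior maximum. As $Z_0,Z_M\le0$, the $Y_j$ are bounded. Greedy selection therefore obtains $\boldsymbol\nu$ per cycle in the limit.

By serving group $j+1$ first in every episode, genie 1 obtains $(\alpha,1+\alpha,\dots,1+\alpha,3)$ per cycle. The ratio of the two variances tends to $(1+\alpha)/(1+\mu)$ as $M\to\infty$. □

**Proof of Proposition 1.** An episode starts with one arrival in each group and budget 1. Its second budget is 2 or 0 with equal probability. It ends with enough rounds without arrivals or budget that the pool carried into the next episode is at most $\epsilon'$.

Genie 1 serves group 2 first if the second budget is positive, and group 1 first otherwise. This gives mean totals $\mathbf y=((1+\gamma)/2,\,1/2)$. For $\boldsymbol\omega=(1-\delta/2,\,1-\gamma/2)$,

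$$\langle\boldsymbol\omega,\mathbf y\rangle=1-\gamma\delta/4+(\gamma-\delta)/4.$$

If an online policy selects $\mathbf r$ in the first round, its expected weighted total in the episode, given the past, is at most

$$\sum_j\omega_j\Big(r_j+\frac{\rho_j}2(1-r_j)\Big)+\epsilon'\le1-\frac{\gamma\delta}4+\epsilon'.$$

Here we used $\omega_j(1-\rho_j/2)=\omega_1\omega_2$ and $r_1+r_2\le1$. The strong law for bounded martingale differences gives the same bound on long-run averages.

Choose $p_j\propto y_j\sqrt{\omega_j}$. Then $\nabla I(\mathbf y)\propto\boldsymbol\omega$, and (2) gives $I(\mathbf x)/I(\mathbf y)\le\langle\boldsymbol\omega,\mathbf x\rangle/\langle\boldsymbol\omega,\mathbf y\rangle$ for all $\mathbf x\ge0$. Take $\epsilon'$ small. □

**Proof of Theorem 2.** (a) By Lemma 2, the responses along the history of any lot sum to at most one. The ledger therefore defines a schedule of genie 1, which is feasible by Remark 3.

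*Comparison at fixed weights.* Fix $T$, and let $W=\sum_{t\le T}\sum_{\rm lots}\omega mh$. Since $\omega=\theta(t)+\omega q$, line 3 gives

$$W=\sum_t\theta(t)k(t)+\sum_t\sum_{\rm lots}\omega mhq.\tag{9}$$

All lots of a cohort $c$ have the same weight $\omega_c$ and receive the same offers $q_c(t)$. Any schedule $x$ of genie $g$ on $[T]$ satisfies

$$(1-\ell)\sum_{c,t}\omega_cx_c(t)\le\sum_t\theta(t)k(t)+\sum_c\omega_c\sum_tx_c(t)(q_c(t)-\ell).\tag{10}$$

By (4), the last inner sum is at most

$$\lambda_c\max_tu_c(t)(q_c(t)-\ell)^+\quad\text{or}\quad\lambda_c\sum_d\big(u_c(d)-u_c(d+1)\big)\max_{t\le d}(q_c(t)-\ell)^+,$$

for $g=1$ or $g=2$, respectively. Apply Lemma 2 to the history of each lot into which $c$ has been divided by time $T$, and add the results in proportion to the lots' sizes. This bounds the right side of (10) by that of (9). Thus

$$W\ge(1-\ell)\sum_{c,t}\omega_cx_c(t).\tag{11}$$

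*Variation of the weights.* Let $\boldsymbol\omega(t)=\nabla I(\mathbf S(t-1))$. Its entries are bounded, and

$$\log\omega_j(t)=2\log p_j+2\log I(\mathbf S(t-1))-2\log S_j(t-1).$$

Both $I(\mathbf S)$ and $S_j$ increase from a positive constant to at most $O(T)$. Hence

$$E:=\sum_{t\le T}|\boldsymbol\omega(t+1)-\boldsymbol\omega(t)|=O(\log T).$$

By (2), $I(\mathbf S(T))\ge\sum_t\langle\boldsymbol\omega(t+1),\mathbf r(t)\rangle$. Cohort $(j,b)$ has weight $\omega_j(b)$ and contributes at most $\Lambda\gamma^{t-b}$ to $r_j(t)$. For each $i$, the sum of $\gamma^{t-b}$ over pairs $b\le i\le t$ is at most $(1-\gamma)^{-2}$. It follows that

$$I(\mathbf S(T))\ge W-\Lambda E/(1-\gamma)^2.$$

*Comparison with the genie.* Fix a residue modulo $H$, and concatenate optimal schedules on the intervals $J_t\subseteq[T]$ with $t$ in that residue class. Each selected client arrives in the interval where it is selected. Replacing $\omega_c$ by $\omega_j(t+1)$ on each $J_t$ therefore changes the sum in (11) by at most $H\Lambda E$. After this replacement, (2) bounds the contribution of $J_t$ below by $I_g(J_t)$.

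Averaging over the $H$ residues gives, for every sequence satisfying Assumption 1,

$$I(\mathbf S(T))\ge\frac{1-\ell}H\sum_{t=0}^{T-H}I_g(J_t)-O(H\log T).\tag{12}$$

Birkhoff's theorem and (7) complete (a).

(b) *Genie 1.* Choose a rational $\mathbf h$ that nearly attains the supremum in (5). Take uniform $\mathbf p$, with $M$ chosen so that the set sizes below are integers.

An episode has $n+1$ rounds. In its first round all retention probabilities are zero, and one client arrives in each group. Let $B_1=[M]$, and let $B_{i+1}$ be a uniformly random subset of $B_i$ of size $(1-h_i)|B_i|$. In round $i+1$, retention is $\gamma$ on $B_{i+1}$ and zero elsewhere. The budget is $Mh_iU_i$ in round $i\le n$, and $M$ in round $n+1$.

Since $\gamma^{i-1}|B_i|=MU_i$, genie 1 can take the whole pool of $B_i\setminus B_{i+1}$ in round $i$, and everyone remaining in the last round. By symmetry and the strong law, each group receives on average

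$$N=U_{n+1}+\sum_ih_iU_i$$

per episode. The precision is thus $MN$ per episode.

For an online policy, let $P_i$ and $X_i$ be the total pool and the total selection in round $i$. Given everything up to that selection, $P_{i+1}$ has mean $\gamma(1-h_i)(P_i-X_i)$. Conditionally on earlier episodes, therefore,

$$\mathbb E\sum_{i\le n+1}X_i\le MU_{n+1}+\sum_{i\le n}\Big(1-\frac{U_{n+1}}{U_i}\Big)\mathbb EX_i\le M\Big(N-U_{n+1}\sum_ih_i\Big).$$

The martingale strong law and $I(\mathbf x)\le|\mathbf x|$ give a variance ratio of at least $N/(N-U_{n+1}\sum_ih_i)$. This can be made arbitrarily close to $R_1$.

*Genie 2.* Take $M=1$ and $\rho\equiv\gamma$, and let $n$ attain $\ell_2$. An episode has $n+1$ rounds and one arrival, in its first round. The budget is $(1-\gamma)\gamma^{i-1}$ in round $i\le n$, and 1 in round $n+1$. Genie 2 selects each client in the last round of the episode in which it is present, and so obtains 1 per episode.

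For any feasible sequence, let $z$ and $z'$ be the pools left after the previous and the current episode. By (3),

$$\sum_{i\le n+1}r(i)+z'=\gamma^n(1+\gamma z)+\sum_{i\le n}r(i)(1-\gamma^{n+1-i})\le z+1-\ell_2.$$

Summing over episodes gives a variance ratio of at least $R_2$.

(c) Since $V_2\le V_1$, Algorithm 1 with $g=2$ has ratio at most $R_2$ against genie 1. Part (b) then gives $R_1\le R_2$. The remaining claims follow from Lemma 3. □

**Proof of Corollary 2.1.** Condition on the environment, and write $I^i=I(\mathbf N^i)$. The clients of batch $i$ are selected independently of each other and of $\mathbf w^i$. Their selection probabilities sum to $N_j^i$ in group $j$. If $I^i>0$, the aggregate is therefore unbiased, with variance at most $G^2/I^i$.

Since $\eta I^i=O(T^{-1/4})$ uniformly in $i$, smoothness gives

$$\mathbb EF(\mathbf w^{i+1})\le\mathbb EF(\mathbf w^i)-(1-o(1))\,\eta I^i\,\mathbb E\|\nabla F(\mathbf w^i)\|^2+\tfrac12L\eta^2G^2I^i.$$

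Summing, we obtain

$$\min_i\mathbb E\|\nabla F(\mathbf w^i)\|^2\le(1+o(1))\Big(\frac D{\eta\sum_iI^i}+\frac{L\eta G^2}2\Big).$$

Now add (12) over the batches. For fixed $H$, the error terms, the initial counts and the intervals crossing batch boundaries contribute $O(HT^{3/4}\log T)$. Birkhoff's theorem and (7) give $\sum_iI^i\ge(1-o(1))T/(R_gV_g)$. Substituting $\eta$ finishes the proof. □

## APPENDIX B: KEY LEMMAS

**Lemma 1.** *Let $B\subseteq[M]$, and suppose that a feasible sequence satisfies*

$$\sum_{j\in B}r_j(t)=\min\Big\{k(t),\sum_{j\in B}a_j(t)\Big\}\qquad\text{for all }t\in J.$$

*Under Assumption 1, any schedule on $J$ selects at most $C\sum_{t\in J}\sum_{j\in B}r_j(t)$ clients from $B$. Here $C=C(\delta,\gamma)$ for genie 1 and $C=1+\gamma$ for genie 2. If retention is common to all groups, one may take $C=1$ for genie 1.*

*Proof.* Restrict all vectors to $B$. Call a round *clearing* if $\mathbf r=\mathbf a$. In every other round $|\mathbf r|=k$, so a genie selects no more than $|\mathbf r|$. Divide $J$ into periods, each ending at its only clearing round, and a final piece with no clearing round. The final piece needs no further argument.

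*Genie 1.* Let $\mathbf r^*$ and $\mathbf a^*$ be its selections and pools. Let $D_j$ be its current pool in group $j$ minus that of the given sequence, and put $D_\pm=\sum_j(\pm D_j)^+$. In round $t$ of a period ending at $\tau$, define

$$\overline\Gamma=\prod_{i=t+1}^\tau\max_j\rho_j(i),\qquad\underline\Gamma=\prod_{i=t+1}^\tau\min_j\rho_j(i),\qquad\Phi=\overline\Gamma D_+-C\underline\Gamma D_-.$$

Passing to the next round multiplies $D_j$ by a retention probability, which cannot increase $\Phi$ within a period. It cannot increase $\Phi$ between periods either, since after a clearing round $D_-=0$ and $\Phi=D_+$.

As a function of each $D_j$, the potential has the two slopes $\overline\Gamma$ and $C\underline\Gamma$. Call the smaller $\sigma$ and the larger $\sigma'$. Then $\sigma\le1$. Also $\sigma'-\sigma\le C-1$, because $1+\overline\Gamma\le C(1+\underline\Gamma)$ and $\underline\Gamma\le\overline\Gamma\le1$.

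Selection adds $r_j-r_j^*$ to $D_j$. In a non-clearing round, the resulting change $\Delta\Phi$ therefore satisfies

$$|\mathbf r^*|+\Delta\Phi\le\sigma'|\mathbf r|+(1-\sigma)|\mathbf r^*|\le C|\mathbf r|.$$

In a clearing round, $\Phi$ changes from $D_+-CD_-$ to $|\mathbf a^*|-|\mathbf r^*|$, so

$$|\mathbf r^*|+\Delta\Phi=|\mathbf a|+(C-1)D_-\le C|\mathbf a|=C|\mathbf r|.$$

Initially $\Phi\le0$, since the genie inherits no clients. After the last clearing round, $\Phi\ge0$. Summing proves the claim.

*Genie 2.* A client selected in any clearing round was present at the end of the period in which it arrived. For a period $P$ ending at $\tau$, unrolling (3) and using $\mathbf r(\tau)=\mathbf a(\tau)$ bounds the mass of such clients by

$$\sum_{t\in P}\sum_jr_j(t)\prod_{i=t+1}^\tau\rho_j(i)\le|\mathbf r(\tau)|+\gamma\sum_{t\in P,\ t<\tau}|\mathbf r(t)|.$$

Adding the selections made in non-clearing rounds gives the factor $1+\gamma$. □

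**Lemma 2.** *Suppose a lot starts with reservation $\ell=\ell_g(\gamma)$ and follows (6) under arbitrary offers $q_b,\dots,q_T\le1$. Then $\sum_th_t\le1$. Moreover, if $0\le u_{t+1}\le\gamma u_t$ and $u_{T+1}=0$, then*

$$\sum_tu_th_tq_t\ge\begin{cases}\max_tu_t(q_t-\ell)^+,&g=1,\\[2pt] \sum_d(u_d-u_{d+1})\max_{t\le d}(q_t-\ell)^+,&g=2.\end{cases}\tag{13}$$

*Proof.* Reservations never decrease, and $h_t>0$ implies $q_t\ge\ell$. In particular, $h_tq_t\ge0$.

*Total response.* Renumber the positive responses as $h_1,\dots,h_{n+1}$, made at reservations $v_1,\dots,v_{n+1}$. On acceptance $\bar v\le1$, so $h_{n+1}\le1-v_{n+1}$. It suffices to prove $v_{n+1}\ge\sum_{i\le n}h_i$ for $n\ge1$.

For $g=1$, rule (6) gives $v_{i+1}-\ell\ge\big(v_i/(1-h_i)-\ell\big)/\gamma$. Equivalently,

$$U_{i+1}(v_{i+1}-\ell)\ge U_i(v_i-\ell)+\ell h_iU_i.$$

Summing and using (5), we get

$$v_{n+1}\ge\ell\,\frac{U_{n+1}+\sum_{i\le n}h_iU_i}{U_{n+1}}\ge\sum_{i\le n}h_i.$$

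For $g=2$, each of the first $n$ responses has $\bar v<1$, since another positive response follows it. These responses are therefore at least $1-\gamma$, and so is their mean $\bar h$. The AM–GM inequality and the monotonicity of $\ell_2$ (Lemma 3) give

$$\Big(\sum_{i\le n}h_i\Big)\prod_{i\le n}(1-h_i)\le n\bar h(1-\bar h)^n\le\ell_2(1-\bar h)\le\ell.$$

Since $v_{n+1}=\ell/\prod_{i\le n}(1-h_i)$, the claim follows.

*Proof of (13) for $g=1$.* Return to the original round indices. As $h_tq_t=\bar v_t-v_t$, induction gives

$$\sum_{i\le t}\gamma^{i-t}h_iq_i=\bar v_t-\ell\ge(q_t-\ell)^+.$$

Multiply by $u_t$ and use $u_i\ge\gamma^{i-t}u_t$.

*Proof of (13) for $g=2$.* Put $Q_{b-1}=\ell$ and $Z_{b-1}=0$, and define

$$Q_t=\max(Q_{t-1},q_t),\qquad Z_t=Z_{t-1}/\gamma+h_tq_t-(Q_t-Q_{t-1}).$$

We claim that $Z_t\ge\gamma(v_{t+1}-Q_t)\ge0$. This holds at $t=b-1$. If it holds at $t-1$, then $Q_{t-1}\le v_t$ and $Z_t\ge v_t+h_tq_t-Q_t$.

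If the lot declines, then $Q_t\le v_t=v_{t+1}$, and the claim follows. If it accepts, then $Q_t=q_t\le v_{t+1}$ and

$$Z_t\ge\frac{v_t}{v_{t+1}}(v_{t+1}-q_t).$$

Either $v_{t+1}=q_t$ or $v_t/v_{t+1}\ge\gamma$, so the claim follows again.

Summation by parts now gives

$$\sum_tu_t\big(h_tq_t-(Q_t-Q_{t-1})\big)=\sum_t(u_t-u_{t+1}/\gamma)Z_t\ge0.$$

Finally, $\sum_tu_t(Q_t-Q_{t-1})=\sum_d(u_d-u_{d+1})(Q_d-\ell)$, which is the right side of (13). □

**Lemma 3.** *For $\gamma\in(0,1)$, the following hold.*

*(i) Both $\ell_g$ lie in $(0,1/e]$ and tend to $1/e$ as $\gamma\to1$.*

*(ii) The function $\ell_2$ is nondecreasing, $\ell_2(\gamma)<\gamma/(1+\gamma)$, and $\ell_2(1-1/K)=(1-1/K)^K$ for integers $K\ge2$.*

*(iii) If $\gamma(1+\sqrt\gamma)\le1$, then $\ell_1(\gamma)=\gamma/(1+\sqrt\gamma)^2$.*

*Proof.* (i) Positivity is clear. For fixed $\mathbf h$, the fraction in (5) is nondecreasing in $\gamma$. At $\gamma=1$ it equals $(\sum h_i)\prod(1-h_i)\le1/e$. Taking $h_i=1/n$, then $\gamma\to1$, then $n\to\infty$, gives the limit of $\ell_1$. For $\ell_2$, use $\gamma^n\le e^{-n(1-\gamma)}$ for the upper bound and $n=\lfloor1/(1-\gamma)\rfloor$ for the limit.

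(ii) Consecutive terms of $n(1-\gamma)\gamma^n$ have ratio $\gamma(n+1)/n$. The index $n$ is therefore optimal for $(n-1)/n\le\gamma\le n/(n+1)$, and its term increases on that interval. This proves monotonicity and the value at $1-1/K$. By AM–GM,

$$n\gamma^{n-1}\le\sum_{i=0}^{n-1}\gamma^{2i}<\frac1{1-\gamma^2},$$

which gives the strict bound.

(iii) Let $s=\sqrt\gamma$ and $\ell=s^2/(1+s)^2$. The choice $n=1$, $h_1=s/(1+s)$ attains $\ell$ in (5).

For the upper bound, put $z_i=\ell U_i/U_{n+1}\ge\ell$. We must show that $\sum_ih_i(1-z_i)\le\ell$. Let $\varphi(z)=\big((1-\sqrt z/s)^+\big)^2$. Since $\varphi(z_{n+1})=\varphi(\ell)=\ell$, it suffices to prove

$$h_i(1-z_i)\le\varphi(z_{i+1})-\varphi(z_i).\tag{14}$$

Set $x=\sqrt{z_{i+1}}/s$ and $y=\sqrt{z_i}$. Then $h_i=1-x^2/y^2$ and $y\ge x\ge1/(1+s)\ge s^2$, where the last inequality is the hypothesis.

If $x\ge1$, the left side of (14) is nonpositive and the right side is zero. If $x<1$, expanding gives

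$$\varphi(z_{i+1})-h_i(1-z_i)=(x/y-y)^2.$$

This proves (14) when $y\ge s$, since then $\varphi(z_i)=0$. When $y<s$, we have $s>1/(1+s)>1/2$, and hence

$$\frac xy-y\ge(s-y)\frac{s+y}y\ge2(s-y)\ge1-\frac ys\ge0.$$

Squaring proves (14). □

## REFERENCES

[1] M. Ribero, H. Vikalo, and G. de Veciana, "Federated learning at scale: Addressing client intermittency and resource constraints."

[2] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Operations Research*, vol. 53, 2005.

[3] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Water-filling is universally minimax optimal," arXiv:2603.26893, 2026.

[4] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Majorization minimax optimality: A new analysis paradigm for online resource allocation," arXiv:2612.04735, 2026.

[5] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

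[6] Z. Sun, Z. Zhang, Z. Xu, G. Joshi, P. Sharma, and E. Wei, "Debiasing federated learning with correlated client participation," in *ICLR*, 2025.

[7] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *STOC*, 1990.

[8] G. Aggarwal, G. Goel, C. Karande, and A. Mehta, "Online vertex-weighted bipartite matching and single-bid budgeted allocations," in *SODA*, 2011.

[9] Y. Feng and R. Niazadeh, "Batching and optimal multi-stage bipartite allocations," arXiv:2211.16581, 2022.

[10] M. Cygan, M. Englert, A. Gupta, M. Mucha, and P. Sankowski, "Catch them if you can: How to serve impatient users," in *ITCS*, 2013.

[11] R. Atar, C. Giat, and N. Shimkin, "The $c\mu/\theta$ rule for many-server queues with abandonment," *Operations Research*, vol. 58, 2010.

[12] D. G. Down, G. Koole, and M. E. Lewis, "Dynamic control of a single-server system with abandonments," *Queueing Systems*, vol. 67, 2011.

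[13] "Retained and decaying demand: Tight guarantees for online matching with public decay schedules," arXiv:2612.41787.

[14] N. Buchbinder, K. Jain, and J. Naor, "Online primal-dual algorithms for maximizing ad-auctions revenue," in *ESA*, 2007.

[15] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[16] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *NeurIPS*, 2023.

[17] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *Journal of the Royal Statistical Society, Series B*, vol. 30, 1968.
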